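# SPIKING OF THE MAXIMUM LIKELIHOOD ESTIMATE OF A MULTIVARIATE NON-INCREASING DENSITY, AND A PENALTY WHICH REMOVES IT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Maximum likelihood estimation of a bounded, coordinatewise non-increasing density $f$, supported in $[0,1]^d$ with $d\ge2$, is studied pointwise. At the origin the estimator diverges like $(\log n)^{d-1}$, and its limit law is found. The penalty $n\alpha f(0+)$, with $\alpha\to0$, restores consistency there if and only if $n\alpha/(\log n)^{d-1}\to\infty$. A second penalty amounts to translating the data by $\tau\to0$ in each coordinate. For $f$ continuous on the orthant, it gives uniform consistency if and only if $n\tau^d\to\infty$, while the first penalty never does. Let $\rho_n=n^{-1/2}(\log n)^{3/4}$ if $d=2$, and $\rho_n=n^{-1/d}$ if $d\ge3$. Over Hölder classes of order $\beta\le1$ with a large enough constant, the exact worst-case rate of the ordinary estimator at an interior point is shown to be $\rho_n^{\beta/(\beta+1)}$. With a $\tau$ which does not depend on $\beta$, the translated estimator attains this rate up to an arbitrarily slowly growing factor. It does so uniformly where $f$ is bounded away from zero, boundary included.

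*Key words and phrases:* Block decreasing density, Grenander estimator, lower sets, penalized likelihood, pointwise rates, uniform consistency.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the orthant $O=[0,\infty)^d$. Suppose that $f$ is bounded, is non-increasing in each coordinate, and vanishes outside $[0,1]^d$. Write $f_0=f(0+)$, and let $\tilde f$ be the maximum likelihood estimator among all non-increasing densities on $O$.

For $d=1$, Woodroofe and Sun (1993), hereafter WS, found that $\tilde f(0+)$ exceeds $f_0$ by a random factor of order one. They removed this spike by subtracting $n\alpha g(0+)$ from the log likelihood of a candidate $g$, and proved consistency when $\alpha\to0$ and $n\alpha\to\infty$. They also remarked that their estimator is the ordinary one, computed from data which have been moved away from the origin. The univariate problem has since been studied in detail; see Sun and Woodroofe (1996), Kulikov and Lopuhaä (2006), and Balabdaoui et al. (2011).

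Much less is known for $d\ge2$. The estimator goes back to Robertson (1967), Sager (1982) and Polonik (1998). Gao and Wellner (2007) bounded its Hellinger error, and Biau and Devroye (2003) and Pavlides (2012) gave global and local minimax lower bounds. For the parallel regression problem, Chatterjee, Guntuboyina and Sen (2018) and Han et al. (2019) bounded the global risk of least squares. The pointwise theory of Deng and Zhang (2020) and Han and Zhang (2020) concerns different estimators, in which rectangles replace general lower and upper sets. No sharp pointwise rate, and no description of the spike, appears to have been published for $\tilde f$ itself.

Both are obtained here. The spike is no longer of order one:

$$\frac{\tilde f(0+)}{f_0(\log n)^{d-1}}\Rightarrow\frac1{(d-1)!\,\Gamma},\tag{1}$$

where $\Gamma$ is standard exponential. Moreover, the two descriptions of the WS estimator now lead to different procedures. Penalizing $g(0+)$ repairs only the origin, and does so exactly when $n\alpha/(\log n)^{d-1}\to\infty$. If $f$ is continuous on $O$, then translating the data by $\tau$ repairs the whole boundary, exactly when $n\tau^d\to\infty$. In both statements the parameter tends to zero.

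To describe the rates, let

$$\rho(v)=\begin{cases}v^{-1/2}\{\log(e+v)\}^{3/4},&d=2,\\ v^{-1/d},&d\ge3,\end{cases}\qquad \rho_n=\rho(n),\qquad r_n=\rho_n^{\beta/(\beta+1)}.\tag{2}$$

Over Hölder classes of order $0<\beta\le1$ with a large enough constant, the worst-case error of $\tilde f$ at an interior point has exact order $r_n$. For Lipschitz densities this is $n^{-1/4}(\log n)^{3/8}$ in the plane and $n^{-1/(2d)}$ in higher dimensions. If $\tau/\rho_n\to\infty$, however slowly, then the translated estimator has error $O_p(\tau^{\beta/(\beta+1)})$, uniformly on $\{f\ge b\}$ for each $b>0$. So one choice of $\tau$ serves for all $\beta$. This differs from the univariate case, where the best order for $\alpha$ depends on the behavior of $f$ near zero.

The main tool is a maximum principle. A level set of the estimator is cut near the corner of its largest inscribed box, and the piece removed then lies in a box of comparable volume. This turns the global optimization over lower sets into a local one.

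Section 2 gives an example, and Section 3 defines the estimators. The maximum principle is used in Section 4 to prove a finite sample inequality. The origin is treated in Section 5, uniform consistency in Section 6, and rates in Section 7.

## 2. Why Several Dimensions are of Interest

The galaxy example of WS has one selection variable. In practice, detection may depend on several, such as angular size and surface brightness.

**Example.** Suppose that $d$ characteristics are independent in a population and have known continuous distributions, so that they may be transformed to be uniform on $[0,1]^d$. An object at $x$ is detected with probability $w(x)$, where $w$ is non-increasing in each coordinate and $w(0+)=1$. Detected objects then have density $f=w/\int w$. The detected fraction is $1/f_0$, and the selection function is $w=f/f_0$.

By (1), maximum likelihood estimates the detected fraction to be zero in the limit. By Theorem 1 below, the same is then true of $w(x)$ at every interior point. Thus the spike ruins the estimate of the entire selection function. If only $f_0$ were wanted, the univariate method could be applied to the $d$th power of the largest coordinate. To estimate $w$, one needs a density estimate which is accurate at the origin and elsewhere at the same time.

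## 3. Penalized Maximum Likelihood Estimators

**Notation.** Inequalities between vectors and the positive part $x_+$ are understood coordinatewise. Also, $\mathbf 1=(1,\dots,1)$, $\|x\|=\max_i|x_i|$, and $|A|$ is the Lebesgue measure of $A$. A *box* is a product of bounded intervals. A Borel set $L$ is a *lower set* if $x\le y\in L$ implies $x\in L$, within the region under discussion. Complements of lower sets are *upper sets*. The true and empirical distributions are $P$ and $P_n$.

Throughout, $d\ge2$, $f$ is as in Section 1, and $f(0)=f_0\le B$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $d$ and $B$, unless otherwise indicated.

**Derivation.** Let $\kappa$ be a locally finite measure on the boundary $\{x\in O:\min_ix_i=0\}$, and let $\mu$ be Lebesgue measure plus $\kappa$. Consider

$$\ell_\kappa(g)=\sum_{i=1}^n\log g(X_i)-n\log\Big(1+\int g\,d\kappa\Big)\tag{3}$$

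for non-increasing densities $g$ on $O$. Optimizing over scalar multiples shows that (3) is maximized by $\hat f=\hat g/\gamma$, where $\hat g$ maximizes

$$\sum_{i=1}^n\log g(X_i)-n\int g\,d\mu\tag{4}$$

over all non-increasing $g\ge0$, and where

$$\gamma=\int\hat g\,dx=1-\int\hat g\,d\kappa\le1.$$

In (4), it suffices to consider functions of the form $g(x)=\max\{g(X_i):X_i\ge x\}$, with $\max\emptyset=0$. Among these, a maximizer exists by compactness and is unique by strict concavity. This version is used. For $t>0$, the level set $L_t=\{\hat g\ge t\}$ is then a finite union of boxes $[0,X_i]$. The next lemma is a form of the known excess mass characterization; see Polonik (1998).

**Lemma 1.** *For all $t>0$, upper sets $U$ and bounded lower sets $L$,*

$$P_n(L_t\cap U)\ge t\mu(L_t\cap U),\tag{5}$$

$$P_n(L\setminus L_t)\le t\mu(L\setminus L_t).\tag{6}$$

*In particular, $\hat g(0)=\max_LP_n(L)/\mu(L)$.*

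**Proof.** Let $d\nu=dP_n/\hat g-d\mu$. Perturbing $\hat g$ to $\hat g+s1_L$ with $s>0$ gives $\nu(L)\le0$. When $L=L_t$, small negative $s$ are also allowed, so $\nu(L_t)=0$. Hence

$$\nu(L_t\cap U)=-\nu(L_t\setminus U)\ge0,\qquad \nu(L\setminus L_t)=\nu(L\cup L_t)\le0.$$

Since $\hat g\ge t$ on $L_t$ and $\hat g<t$ elsewhere, (5) and (6) follow. For the last assertion, use (5) with $t=\hat g(0)$ and (6) with $t>\hat g(0)$. ∎

**Two penalties.** The choice $\kappa=0$ gives $\tilde f$. The *corner estimator* $\hat f^{\alpha}$ has $\kappa=\alpha\delta_0$, where $\delta_0$ is the unit mass at zero. The *translated estimator* $\hat f_\tau$ has

$$\mu(dx)=\prod_{i=1}^d\{dx_i+\tau\delta_0(dx_i)\}.$$

For this choice, $x\mapsto\hat g(x_+)$ is the ordinary maximum likelihood estimator on the enlarged orthant $O_\tau=[-\tau,\infty)^d$. So $\hat f_\tau$ is computed by adding $\tau\mathbf 1$ to the data, finding the ordinary estimator, translating back, and renormalizing on $O$. Lemma 1 may then be used either on $O$ with $\mu$, or on $O_\tau$ with Lebesgue measure. The *extension* of $L\subset O$ is $\{x\in O_\tau:x_+\in L\}$, and its volume is $\mu(L)$.

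When $d=1$ the two penalties coincide. The logarithm in (3) is only a convenience; Remark 1 covers the linear penalty of WS.

## 4. A Pointwise Inequality

Let $\Delta(v)=v\rho(v)$. Then $\rho$ is decreasing, $\Delta$ is increasing, and $\Delta(v)/\sqrt v\to\infty$. The following estimate is known. For $d\ge3$, see Dudley (1982) and Han et al. (2019) for results of this type; a short proof is included.

**Lemma 2.** *If $N$ counts $k\ge1$ independent uniform points in $[0,1]^d$, then*

$$c\Delta(k)\le E\sup_L\{N(L)-k|L|\}\le E\sup_L\big|N(L)-k|L|\big|\le C\Delta(k),$$

*where $L$ ranges over the lower sets of the cube.*

**Proof.** The two one-sided suprema have the same distribution, by reflection and complementation.

Let $d=2$, and let $N'$ be an independent copy of $N$. By Hall's theorem, $\sup_L\{N(L)-N'(L)\}$ is the number of points of one sample left over in a maximum up-right matching with the other. Its expectation has exact order $\Delta(k)$, by Shor (1986), Rhee and Talagrand (1988), and Leighton and Shor (1989). By Jensen's inequality and the triangle inequality, that expectation lies between $E\sup_L\{N(L)-k|L|\}$ and twice this quantity.

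Let $d\ge3$, and let $m$ be a power of two with $2k^{1/d}\le m<4k^{1/d}$. In the grid of half-open cubes of side $1/m$, some layer with a constant index sum has at least $m^{d-1}/d$ cubes. Form $L$ from all cubes below this layer and all occupied cubes within it. Each cube of the layer contributes at least $c$ to $E\{N(L)-k|L|\}$, and the cubes below contribute zero. This gives the lower bound.

For dyadic $l\le m$, let $L_l^-\subset L\subset L_l^+$ be the inner and outer approximations by cubes of side $1/l$. There are at most $4^{l^{d-1}}$ possibilities for each, because each planar slice is bounded by a lattice path. Also $|L_l^+\setminus L_l^-|\le d/l$, because $L$ cuts at most one cube on each diagonal. By Bernstein's inequality, the expected largest absolute centered count over the sets $L_{2l}^-\setminus L_l^-$ and $L_l^+\setminus L_l^-$ is at most $C\{(kl^{d-2})^{1/2}+l^{d-1}\}$. Summing over $l$, and adding $kd/m$ for the last bracket, gives $Ck^{1-1/d}$. ∎

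For a box $Q\subset\mathbf R^d$, let

$$D(Q)=\sup_L|(P_n-P)(L\cap Q)|.$$

If $Q'\subset Q$ is another box, then $D(Q')\le2^dD(Q)$, by inclusion and exclusion.

Given $0<\tau\le1$, let $I_{-1}=[-\tau,0)$, $I_0=[0,\tau]$, and $I_k=(2^{k-1}\tau,2^k\tau]$ for $k\ge1$. A *$\tau$-cell* is a product $I$ of these intervals with non-negative indices. Its *predecessor* $I^-$ is obtained by lowering each index by one. Distinct cells have disjoint predecessors, and $|I^-|\ge2^{-d}|I|$. If a lower set meets $I$, then its extension contains $I^-$.

**Lemma 3.** (a) *For any box $Q$ and $u>0$, with $v=nB|Q|$,*

$$\Pr\big[nD(Q)>C\{\Delta(v)+\sqrt{vu}+u\}\big]\le e^{-u}.$$

(b) *There is an event $E_n$, of probability at least $1-C/n$, on which*

$$D(Q)\le C\rho_n|Q|^{1-1/d}\tag{7}$$

*for every box with $n|Q|\ge(\log n)^3$.*

(c) *If $n\tau^d\to\infty$, then there are events $E_n'$, whose probabilities tend to one uniformly in $f$, on which every $\tau$-cell $I$ satisfies both (7) and $D(I)\le C\rho(n\tau^d)|I|$.*

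**Proof.** (a) Let $Z=nD(Q)$. Bousquet's (2002) inequality gives

$$Z\le EZ+\{2u(v+2EZ)\}^{1/2}+u/3$$

with probability at least $1-e^{-u}$. So it suffices to show that $EZ\le C\Delta(v)$. For $v\le1$, this follows from $EZ\le2v$.

Let $v>1$. The expectation $EZ$ is non-decreasing in the sample size, and a Poisson variable with mean $n$ is at least $n$ with probability at least $1/2$. Thus

$$EZ\le2E\sup_L|\Pi(L\cap Q)-nP(L\cap Q)|+2\sqrt v,$$

where $\Pi$ is a Poisson process with intensity $nf$. Adding an independent centered Poisson process with intensity $n(B-f)$ on $Q$ cannot decrease the expected supremum. The combined process has a Poisson number $\pi$ of uniform points, with $E\pi=v$. By Lemma 2, its expected supremum is at most $CE\Delta(\pi)+\sqrt v$. Finally, $\Delta(\pi)\le\Delta(v)(1+\pi/v)$.

(b) Apply (a), with $u=(2d+1)\log n$, to all closed boxes in $[0,1]^d$ whose vertices lie on the grid of mesh $1/n$. For any $Q$, the set $Q\cap[0,1]^d$ lies in such a box of volume at most $\min(1,|Q|+2d/n)$. When $n|Q|\ge(\log n)^3$, each of the three terms in (a) is at most $Cn\rho_n|Q|^{1-1/d}$.

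(c) Apply (a) to each cell, with $u=\Delta(v)^2/v\ge c\{\log(e+v)\}^{3/2}$. A cell with index sum $k$ has $v\ge n\tau^d2^{k-d}$, so the sum of the exceptional probabilities tends to zero. Off the exceptional events, $D(I)\le C\Delta(nB|I|)/n$ for every cell. Both bounds follow, since $D(I)=0$ unless $|I|\le1$. ∎

The next result is a multivariate counterpart of the local bounds for univariate isotonic regression; see, for example, Yang and Barber (2019).

**Theorem 1.** *Let $\hat g$ correspond to the translation $0\le\tau\le1$, so that $\hat g=\tilde f$ when $\tau=0$. On $E_n$, the following hold for all $x\in O$ and all boxes $[a,x]$ and $[x,a']$ of volume at least $(\log n)^3/n$. If $a\ge-\tau\mathbf 1$, then*

$$\hat g(x)\le f(a_+)+\frac{C\rho_n}{|[a,x]|^{1/d}}.\tag{8}$$

*If $a'\ge\tau\mathbf 1$, then*

$$\hat g(x)\ge f(a')-\frac{C\rho_n}{|[x,a']|^{1/d}}-\frac{C\tau}{\min_ia_i'}.\tag{9}$$

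**Proof.** For (8), work on $O_\tau$ and suppose that $t=\hat g(x)>0$. Choose $y$ to maximize $\prod_i(y_i-a_i)$ over $y\in L_t$ with $y\ge a$. Put $w=y-a$ and $W=\prod_iw_i\ge|[a,x]|$, and let

$$A=L_t\cap\{z\ge a+w/2\}.$$

If $z\in A$, then the ratios $(z_i-a_i)/w_i$ are all at least $1/2$, and their product is at most one. So each is at most $2^{d-1}$, and

$$[a+w/2,\,y]\subset A\subset Q=[a+w/2,\,a+2^{d-1}w].\tag{10}$$

Thus $|A|\ge2^{-d}W$ and $W\le|Q|\le CW$. By (5) and (7),

$$t|A|\le P_n(A)\le f(a_+)|A|+C\rho_nW^{1-1/d},$$

which proves (8).

For (9), work on $O$ and let $t>\hat g(x)$. Choose $y\in[0,a']\setminus L_t$ for which $W=\prod_i(a_i'-y_i)$ is at least $|[x,a']|$ and at least half its supremum over this set. Put $w=a'-y$ and $A=[0,a'-w/2]\setminus L_t$. As before,

$$[y,\,a'-w/2]\subset A\subset Q=[a'-2^dw,\,a'-w/2].$$

Any side of $Q\cap O$ which reaches zero has length at least $\min_ia_i'/2$. Hence $\kappa(A)\le C\tau|A|/\min_ia_i'$. By (6),

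$$t|A|\Big(1+\frac{C\tau}{\min_ia_i'}\Big)\ge P_n(A)\ge f(a')|A|-2D(Q).$$

Now use (7) and $f\le B$, and let $t\downarrow\hat g(x)$. ∎

## 5. Consistency at 0+

Let $m_n=(\log n)^{d-1}$. This is the order of the expected number of minimal points in a uniform sample; see Barndorff-Nielsen and Sobel (1966).

**Theorem 2.** *Relation (1) holds.*

**Proof.** Let $V_i=|[0,X_i]|$. For each fixed $0<\eta\le1$, the set $\{x\in[0,\eta]^d:\prod_ix_i\le s\}$ has volume asymptotic to $s\log^{d-1}(1/s)/(d-1)!$ as $s\to0$. Since $f\le f_0$, and $f\ge f(\eta\mathbf 1)$ on $[0,\eta]^d$, it follows that

$$\Pr(V_1\le s)\sim\frac{f_0\,s\log^{d-1}(1/s)}{(d-1)!}.$$

Therefore $nm_nf_0\min_iV_i/(d-1)!\Rightarrow\Gamma$. Let $t=\tilde f(0)$. Lemma 1 gives $t\ge1/(n\min_iV_i)$, so it remains to prove the reverse inequality up to a factor $1+o_p(1)$.

The first step is to show that $\max\{V_i:X_i\in L_t\}=O_p\{1/(nm_n)\}$. Outside an event of arbitrarily small probability, $t\ge\varepsilon m_n$ for a fixed $\varepsilon>0$. Let $X_i$ attain the maximum, and put $u=nm_nV_i$. By (5) and (10), with $a=0$, the box $[X_i/2,2^{d-1}X_i]$ contains at least $\varepsilon2^{-d}u$ observations. If $u>K$, where $K\ge\max(1,2^{d+1}/\varepsilon)$, then at least $\varepsilon2^{-d-1}u$ of them differ from $X_i$.

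For a fixed $i$ and given $X_i$, the number of other observations in this box is binomial with mean at most $Cu/m_n$. The chance of so large a count is thus at most

$$(C_\varepsilon/m_n)^{\varepsilon2^{-d-1}u}\le e^{-u}$$

for large $n$. Also, $n\Pr(nm_nV_1\le u)\le Cu$ for $u\ge1$. So the expected number of such indices $i$ is at most $C(K+1)e^{-K}$. This completes the first step.

Now fix $K$ and let $s=K/(nm_n)$. The number of observations with $V_i\le s$ has bounded expectation. For fixed $M$, the probability that $V_1\le s$ and that the first coordinate of $X_1$ lies within a factor $M$ of a given number is at most $C_Ms\log^{d-2}(1/s)$. So, with probability tending to one, the first coordinates of any two such observations differ by a factor exceeding $M$. In that case

$$|[0,X_i]\cap[0,X_l]|\le(V_i+V_l)/M.$$

If $L_t$ contains $k$ observations, all with $V_i\le s$, it follows that $|L_t|\ge(1-k/M)k\min_iV_i$. Since $t=k/(n|L_t|)$, $k=O_p(1)$, and $M$ is arbitrary, the theorem follows. ∎

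**Theorem 3.** *Suppose that $\alpha=\alpha_n\to0$. Then $\hat f^\alpha(0)\to f_0$ in probability if and only if $n\alpha/m_n\to\infty$.*

**Proof.** Here

$$\hat g(0)=\max_L\frac{P_n(L)}{\alpha+|L|},\qquad \hat f^\alpha(0)=\frac{\hat g(0)}{1-\alpha\hat g(0)}.$$

Taking $L=[0,\eta]^d$ with $\eta$ small shows that $\hat g(0)\ge f_0-o_p(1)$. Partition $(0,1]^d$ into the dyadic boxes $Q=\prod_i(2^{-k_i-1},2^{-k_i}]$. At most $j^{d-1}$ of them have volume $2^{-j}$.

*Sufficiency.* A lower set which meets $Q$ contains $Q/2$. So, for all $L$ and $\varepsilon>0$,

$$P_n(L)-(f_0+\varepsilon)|L|\le S=\sum_Q\{D(Q)-\varepsilon2^{-d}|Q|\}_+.$$

With $v=nB|Q|$, the expectation of a summand is at most $C_\varepsilon ve^{-c_\varepsilon v}/n$. For large $v$ this follows from Lemma 3(a), and for bounded $v$ from $nED(Q)\le2v$. Hence

$$nES\le C_\varepsilon\sum_jj^{d-1}n2^{-j}\exp(-c_\varepsilon n2^{-j})\le C_\varepsilon m_n.$$

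If $n\alpha/m_n\to\infty$, then $S\le f_0\alpha$ with probability tending to one, and in that case $\hat g(0)\le f_0+\varepsilon$.

*Necessity.* Suppose that $n\alpha\le Km_n$ along a subsequence. Let $\eta$ be a power of $1/2$ with $b=f(\eta\mathbf 1)>0$. Retain each observation in $[0,\eta]^d$ with probability $b/f(X_i)$, and let $N'$ count the retained points. Fix $v_0\ge1$, and choose $j$ so that $v=nb2^{-j}\in[v_0,2v_0)$.

Form $L$ from the dyadic boxes in $(0,\eta]^d$, by taking all those of volume less than $2^{-j}$ and those of volume $2^{-j}$ with $N'(Q)>v$. After a null set is added, $L$ is a lower set. For large $n$, at least $cm_n$ boxes have volume $2^{-j}$, and all the eligible boxes together have expected count at most $Cm_nv$. These constants do not depend on $\eta$ or $v_0$.

Thus $Z=N'(L)-nb|L|$ has mean at least $cm_n\sqrt v$. By the Efron–Stein inequality, its variance is at most $Cm_nv$. So $Z\ge cm_n\sqrt v$ with probability tending to one. Choose $v_0$, depending only on $K$, $B$ and $d$, so large that this bound exceeds $2nb\alpha$. Then

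$$\hat f^\alpha(0)\ge\hat g(0)\ge b\Big\{1+\frac{Z-nb\alpha}{nb\alpha+nb|L|}\Big\}\ge b\Big(1+\frac c{\sqrt{v_0}}\Big).$$

The last expression exceeds $f_0$ when $\eta$ is small enough. ∎

**Remark 1.** Theorem 3 also holds for the linear penalty of WS. By (4), $\hat f^\alpha$ maximizes $\sum_i\log g(X_i)-n\alpha\gamma g(0)$ among non-increasing densities. The quantity $1-\gamma=\alpha\hat g(0)$ is continuous in $\alpha$, and it is at most $\alpha B+D([0,1]^d)$. So if $\alpha'\to0$, then with probability tending to one the estimator with penalty $n\alpha'g(0)$ equals $\hat f^\alpha$ for some $\alpha\in[\alpha',2\alpha']$. Since $\hat g(0)$ is monotone in $\alpha$, both parts of the proof apply.

## 6. Uniform Consistency

In this section $f$ is continuous on $O$. First, the corner penalty cannot repair the faces, however it is tuned.

**Proposition 1.** *If $f$ is continuous on $O$, then*

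$$\liminf_{n\to\infty}\Pr\Big\{\inf_{\alpha\ge0}\sup_O|\hat f^\alpha-f|\ge f_0/8\Big\}>0.$$

**Proof.** There is a point on the first axis at which $f=f_0/2$, and $f_0/4\le f\le3f_0/4$ in a neighborhood of it. With probability bounded away from zero, this neighborhood contains an observation $X$ whose last coordinate is at most $1/(nf_0)$. Then $|[0,X]|\le1/(nf_0)$.

If $\hat g(X)<t\le\hat g(0)$, then $0\in L_t$, and (6) with $L=[0,X]$ gives $1/n\le t|[0,X]|$. That is, $t\ge f_0$. It follows that $\hat f^\alpha(X)\ge\min\{\hat f^\alpha(0),f_0\}$. So the error is at least $f_0/8$ either at $0$ or at $X$. ∎

**Theorem 4.** *Suppose that $f$ is continuous on $O$ and that $\tau=\tau_n\to0$. Then $\sup_O|\hat f_\tau-f|\to0$ in probability if and only if $n\tau^d\to\infty$.*

**Proof.** Suppose that $n\tau^d\le K$ along a subsequence. The number $k$ of observations in $[0,n^{-1/d}]^d$ is asymptotically Poisson with mean $f_0$, and Lemma 1 gives $\hat f_\tau(0)\ge k/(1+K^{1/d})^d$. So $\hat f_\tau(0)>2f_0$ with probability bounded away from zero.

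Suppose next that $n\tau^d\to\infty$, and work on $E_n\cap E_n'$. Sum the second bound of Lemma 3(c) over the cells which meet $L$. Their predecessors lie in the extension of $L$, so $P_n(L)\le f_0|L|+C\rho(n\tau^d)\mu(L)$. Therefore

$$\hat g(0)\le f_0+o(1),\qquad 1-\gamma\le\hat g(0)\{(1+\tau)^d-1\}\le C\tau.\tag{11}$$

Fix $h>0$, and let $\omega$ be the modulus of continuity of $f$. For $x\in[0,h]^d$, (11) gives $\hat g(x)\le f(x)+\omega(h)+o(1)$. For other $x$, let $a_i=x_i-h$ if $x_i>h$, and $a_i=-\tau$ otherwise. For large $n$,

$$|[a,x]|\ge h\tau^{d-1}\ge hn^{-1+1/d},$$

so (8) gives the same bound, uniformly in $x$. Finally, (9) with $a'=x+h\mathbf 1$ gives $\hat g(x)\ge f(x)-\omega(h)-o(1)$ uniformly. Since $\gamma\to1$ and $h$ is arbitrary, the theorem follows. ∎

In the Example, if $w$ is continuous on $O$ after extension by zero, then $\hat f_\tau/\hat f_\tau(0)$ is uniformly consistent for $w$ whenever $\tau\to0$ and $n\tau^d\to\infty$.

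## 7. Rates of Convergence

For $0<\beta\le1$, let $\mathcal H=\mathcal H(\beta,H)$ consist of the densities of Section 1 for which

$$|f(x)-f(y)|\le H\|x-y\|^\beta,\qquad x,y\in O.$$

These are bounded by $B=H$. Constants may now depend on $\beta$ too.

**Theorem 5.** *Suppose that $\tau\to0$ and $\tau/\rho_n\to\infty$. Then for all $0<\beta\le1$, $H$ and $b>0$,*

$$\inf_{f\in\mathcal H}\Pr\Big\{\sup_{x\in O:\,f(x)\ge b}|\hat f_\tau(x)-f(x)|\le C\tau^{\beta/(\beta+1)}\Big\}\to1.$$

Inequality (8) is not enough for this, because near the origin it allows only very small boxes $[a,x]$. The proof uses the penalty to rule out thin parts of a level set along the boundary. The iteration in its last step is of De Giorgi's type.

**Proof.** Work on $E_n\cap E_n'$, with $n$ large. Let $h=\tau^{1/(\beta+1)}$, so that $\tau/h=h^\beta$. Note that $nh\tau^{d-1}$ exceeds a positive power of $n$. By (9), $\hat g(x)\ge f(x)-Ch^\beta$ for all $x$. In view of (11), it suffices to show that if $f(x)\ge b$ and $a=x-h\mathbf 1$, then

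$$\hat g(x)<t=f(a_+)+\tau/h.$$

Suppose instead that $x\in L_t$, and note that $t\ge b$.

*Localization.* Regard $L_t$ as a subset of $O$. Choose $y\in L_t$ with $y\ge a$ to maximize $\prod_i(y_i-a_i)$, and put $w=y-a$. Then $\prod_iw_i\ge h^d$. Let

$$J=\{i:a_i+w_i/2\le0\},\qquad j=\#J,\qquad T=\prod_{i\notin J}w_i.$$

If $j=0$, then (10) holds, and the proof of (8) gives $\tau/h\le C\rho_n/h$. This is false for large $n$, so $j\ge1$. For $i\in J$, $w_i\le-2a_i\le2h$. Hence $T\ge ch^{d-j}$.

For $1/2\le r\le1$, let

$$A_r=\{z\in L_t:z_i\ge a_i+rw_i\text{ for all }i\notin J\}.$$

Every $z\in A_r$ satisfies $z\ge a+w/2$, and therefore $z\le a+2^{d-1}w$, as in (10). Let $S_r$ be the projection of $A_r$ on the coordinates in $J$. It is a non-empty lower subset of $[0,2^dh]^j$. Let $\tau p(r)$ be the volume of the part of its $j$-dimensional extension which lies outside $[0,\infty)^j$, and put $q(r)=p(r)/h^{j-1}$. Then

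$$(\tau/h)^{j-1}\le q(r)\le C.\tag{12}$$

*The penalty.* If $r<r'\le1$, then $A_r$ contains $S_{r'}\times\prod_{i\notin J}[a_i+rw_i,a_i+r'w_i]$. So $\kappa(A_r)\ge\tau p(r')T(r'-r)^{d-j}$. Since $f\le t$ on $A_r$, (5) gives

$$b\tau T\,p(r')(r'-r)^{d-j}\le(P_n-P)(A_r).\tag{13}$$

*The noise.* Let $R=\prod_{i\notin J}[a_i+rw_i,a_i+2^{d-1}w_i]$, so that $T\le|R|\le CT$. Split $A_r$ among the boxes $I\times R$, where $I$ runs over the $j$-dimensional $\tau$-cells which meet $S_r$. If $j<d$, these boxes have volume at least $ch\tau^{d-1}$, and Lemma 3(b) applies. If $j=d$, Lemma 3(c) applies. In either case,

$$(P_n-P)(A_r)\le C\rho_nT^{1-1/d}\sum_I|I|^{1-1/d}.\tag{14}$$

Group the cells $I$ according to a direction $i$ in which their side is shortest, and according to the product $F$ of their other sides. (If $j=1$, set $|F|=1$.) For a fixed $i$, the sets $[-\tau,0)\times F^-$ are disjoint, lie in the extension of $S_r$, and lie outside $[0,\infty)^j$. So the sum of $|F|$ over all groups is at most $Cp(r)$.

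Since side $i$ is shortest, $|I|^{1-1/j}\le|F|\le Cp(r)$. For $j\ge2$, this and (12) give $|I|\le Ch^jq(r)$. The same bound holds for $j=1$, because then $q(r)=1$ and $|I|\le Ch$. Thus, with $\theta=1/j-1/d$,

$$|I|^{1-1/d}\le C|F|\{h^jq(r)\}^\theta.$$

Within a group, the lengths of side $i$ are taken from the sequence $\tau,\tau,2\tau,4\tau,\dots$. So the sum over the group is at most a constant times its largest term. Consequently

$$\sum_I|I|^{1-1/d}\le Cp(r)\,h^{1-j/d}q(r)^\theta.$$

Combining this with (13), (14) and $T\ge ch^{d-j}$ gives

$$q(r')(r'-r)^{d-j}\le\varepsilon_nq(r)^{1+\theta},\qquad \varepsilon_n=\frac{C\rho_n}{b\tau}\to0.\tag{15}$$

*Iteration.* If $j=d$, then $q$ is a positive constant and $\theta=0$, so (15) is impossible. If $j<d$, let $q_k=q(1-2^{-k-1})$. Then

$$q_{k+1}\le\varepsilon_n2^{d(k+2)}q_k^{1+\theta}.$$

Let $C_1$ be the upper bound in (12). Once $\varepsilon_nC_1^\theta2^{2d+d/\theta}\le1$, induction gives $q_k\le C_12^{-dk/\theta}$ for all $k$. This contradicts the lower bound in (12). The required size of $n$ does not depend on $x$ or $f$, so the theorem follows. ∎

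The last theorem determines the rate of the ordinary estimator in the interior. It also shows that no penalty of the form (3) can improve on Theorem 5, apart from the slowly growing factor.

**Theorem 6.** *Let $r_n$ be as in (2), and let $h=\rho_n^{1/(\beta+1)}$.*

(a) *Uniformly in $f\in\mathcal H$, $\Pr\{\sup_{x\ge h\mathbf 1}|\tilde f(x)-f(x)|\le Cr_n\}\to1$.*

(b) *For each $x\in(0,1)^d$ and all large enough $H$, there are $c>0$ and $f_n\in\mathcal H$ for which*

$$\Pr\nolimits_{f_n}\{\tilde f(x)-f_n(x)\ge cr_n\}\to1.$$

(c) *For all large enough $H$, there are $c>0$ and a fixed $f\in\mathcal H$ for which*

$$\Pr\Big\{\inf_\kappa\sup_{x:\,f(x)\ge1/2}|\hat f(x)-f(x)|\ge cr_n\Big\}\to1.$$

*Here $\hat f$ maximizes (3), and the infimum is over all boundary measures $\kappa$, so choices which depend on the data are included.*

**Proof.** Since $r_n=h^\beta=\rho_n/h$, part (a) is Theorem 1 with $\tau=0$, $a=x-h\mathbf 1$ and $a'=x+h\mathbf 1$.

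For the rest, a density is used whose level sets have a corner in the interior. Given $0<\eta\le1/4$ and $a\in[2\eta,1-2\eta]^d$, let

$$f(z)=b\,\{1+\|(a-z)_+\|^\beta\}\min\{1,(1-\|z\|)_+/\eta\},$$

where $b\in[1/2,(1-\eta)^{-d}]$ is the normalizing constant. This belongs to $\mathcal H$ when $H$ exceeds a constant depending on $\eta$ and $d$. Put $x=a+h\mathbf 1$, so that $f(x)=b$ for large $n$.

Fix $C_0$. It will be shown that there is a $c>0$ for which, with probability tending to one uniformly in $a$, the following implication holds for every $\kappa$:

$$\sup_{\|z-a\|\le\eta}|\hat f(z)-f(z)|\le C_0r_n\quad\Longrightarrow\quad\hat f(x)\ge b+cr_n.\tag{16}$$

Part (b) then follows from (a), on holding $x$ fixed and letting $a$ vary with $n$. Part (c) follows on holding $a$ fixed and taking $C_0=1$.

Choose $K$ with $K^\beta>4C_0$. For a constant $M\ge2$ to be chosen, let

$$Q'=[a-Kh\mathbf 1,a+Mh\mathbf 1],\qquad Q=[a,a+Mh\mathbf 1],\qquad Q''=[x,a+Mh\mathbf 1].$$

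For large $n$, $f=b$ on $Q$. Let $v=nb|Q|$, which exceeds a positive power of $n$. Conditioning on the number of observations in $Q$ and using Lemma 2 shows that $n\sup_L(P_n-P)(L\cap Q)$ has mean at least $c\Delta(v)-\sqrt v$. By the Efron–Stein inequality, its variance is at most $Cv$. So, with probability tending to one, there is a lower set $L^\circ$ with

$$(P_n-P)(L^\circ\cap Q)\ge c_1\rho_n(Mh)^{d-1},\tag{17}$$

where $c_1$ does not depend on $M$. Work on this event and on $E_n$. Neither involves $\kappa$.

Assume the left side of (16). Take $t>\hat g(x)$ so close to $\hat g(x)$ that $L_t=\{\hat g>\hat g(x)\}$. Each $z\in[0,a+Mh\mathbf 1]\setminus Q'$ lies below a point $z'\in Q'$ which has $z_i'=a_i-Kh$ for some $i$. At this point,

$$\hat f(z')\ge b+(bK^\beta-C_0)r_n>b+C_0r_n\ge\hat f(x).$$

So $z\in L_t$. Now let

$$L=([0,a+Mh\mathbf 1]\setminus Q)\cup(L^\circ\cap Q),\qquad A=L\setminus L_t.$$

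Then $L$ is a lower set and $A\subset Q'$. In particular, $\kappa(A)=0$ and $f\ge b$ on $A$. By (6),

$$(t-b)|A|\ge(P_n-P)(A).\tag{18}$$

Since $x\notin L_t$, the sets $A$ and $L^\circ\cap Q$ agree on $Q''$. Each of $Q'\setminus Q''$ and $Q\setminus Q''$ is a disjoint union of $d$ boxes, with volumes between $h^d$ and $(K+1)(K+M)^{d-1}h^d$. Also, $A$ is the difference of two nested lower sets. So (7) and (17) give

$$(P_n-P)(A)\ge\rho_nh^{d-1}\big\{c_1M^{d-1}-C_KM^{(d-1)^2/d}\big\}.$$

Fix $M$ so large that the term in braces is at least one. Since $|A|\le(K+M)^dh^d$, (18) yields $t-b\ge c\rho_n/h=cr_n$. Letting $t\downarrow\hat g(x)$ and using $\hat f\ge\hat g$ proves (16). ∎

**Remark 2.** The choice $\tau=\rho_n\log\log n$ satisfies the conditions of Theorems 4 and 5. It gives the rate $r_n(\log\log n)^{\beta/(\beta+1)}$ for all $0<\beta\le1$ at once.

**Remark 3.** A histogram tuned to $\beta$ has uniform error of order $(\log n/n)^{\beta/(2\beta+d)}$. When $d=2$, the translated estimator comes within a logarithmic factor of this rate on $\{f\ge b\}$, without knowledge of $\beta$. When $d\ge3$, $r_n$ is slower by a power of $n$. The proof of Theorem 6 shows the reason: a corner of a level set produces a spike in the interior, which a penalty on the boundary cannot reach.
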